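\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\BR}{BR}

\begin{document}
\title{Social Learning with Coordination Motives\\ and Partially Shared Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Communities act in sequence, and each member wants to match both a binary state and her peers. Song (2015) studies communities that share all of their signals or none. I ask who must hear a signal for society to learn. Community size is fixed, payoffs are generic, a wrong consensus pays more than being right alone, and who hears what is described by an arbitrary finite type space. With unbounded private beliefs, the line network has an equilibrium with asymptotic learning if and only if some signal reaches a group that can sustain the correct action against the rest of the community. With bounded private beliefs, provided that no signal is ever heard by everyone, the exact condition is that some signal reaches a group that can sustain the \emph{wrong} action. In both cases the condition yields a learning equilibrium on every network with expanding observations. Learning is therefore not monotone in communication. Under complete sharing the line never learns from bounded signals, but if coordination motives are strong enough, excluding one member of each community allows it to. I also find the exact condition under which potential-maximizing play, which extends risk dominance, learns on all networks with expanding observations.
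\end{abstract}

\section{Introduction}

A society that learns by observation must be able to abandon a mistaken consensus. When people decide alone, one person with sufficiently strong evidence can do so. When they decide in groups and value conformity, evidence is not enough: the person who holds it must also expect company. Whether she can expect company depends on who else has seen the evidence, and on what those people believe about one another.

Song \cite{Song} introduces a model in which a new community plays a coordination game in every period. If the members pool their signals, unbounded private beliefs permit asymptotic learning whenever observations are expanding. If they keep their signals to themselves, learning fails in every symmetric equilibrium of the line network, where each community observes only the previous one. Most communities lie between these extremes. Consider successive cohorts of a research group, each choosing between two programming languages after seeing what the last cohort chose. A student who tests a language tells her office mates, and the news may or may not travel further. How far must it travel for later cohorts to choose correctly? Is it always better for it to travel further?

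I study these questions for communities of fixed size, with generic payoffs under which joining a wrong consensus is better than being right alone. The sharing of signals can be random, overlapping and asymmetric, and members may be uncertain about who has heard what. The answers are stated in terms of \emph{factions}, which are groups that have all heard one and the same signal.

First, suppose that private beliefs are unbounded. The line network can learn if and only if some faction is \emph{viable}, meaning that its members would break with the others if they knew that they were right. When sharing is deterministic, this depends on a single number, the size of the largest audience of any signal. Many overlapping small audiences are no substitute for one large audience, even in asymmetric or mixed equilibria.

Second, suppose that private beliefs are bounded and that every signal always misses somebody. The line network can then learn if and only if some faction is \emph{stubborn}, meaning that its members would stay together even if they knew that they were wrong. The probability of a correct action converges to one, although each community needs to observe only one other. This is impossible under complete sharing. The reason for the difference is that a member who has not heard the news keeps taking the old action. Her community can then report a doubt about the consensus without discarding the consensus, and later communities can examine the doubt.

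In both cases, whenever learning is possible on the line it is possible on every network with expanding observations, including random networks. Finally, I select equilibria by maximizing each community's potential, which is risk dominance when sharing is complete. Learning on all expanding networks then holds exactly when beliefs are unbounded and a faction passes a third threshold.

Section 2 relates these results to earlier work, and Section 3 sets out the model. Sections 4 and 5 treat unbounded and bounded beliefs. Section 6 discusses selection and examples, and Section 7 concludes. The proofs are in the Appendix.

\section{Literature Review}

Banerjee \cite{Banerjee} and Bikhchandani, Hirshleifer and Welch \cite{BHW} show that rational agents can herd on a wrong action. Smith and S{\o}rensen \cite{SS} identify the role of unbounded beliefs. Acemoglu et al.\ \cite{ADLO} introduce expanding observations and the improvement principle, of which Lemma 4 below is a version. Sugano \cite{Sugano} has recently constructed deterministic networks on which individual agents learn from bounded signals. He also shows that no deterministic network does so for all bounded signals. With the communities of Theorem 2, the line has a learning equilibrium for every bounded signal structure in the model.

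The closest paper is Song \cite{Song}, from which I take the payoffs and the exogenous observation structure. For a fixed community size, his Propositions 2 and 5 correspond to the two extremes of Theorem 1. With bounded beliefs, his Theorem 1 attains accuracy $1-\epsilon$ under a condition that requires neighborhoods of unbounded size. Theorem 2 shows that suitable partial sharing attains accuracy one under expanding observations alone.

The idea of changing a standing decision only after a long run of contrary evidence is due to Cover \cite{Cover}. Koplowitz \cite{Koplowitz} implements it with three memory states. Drakopoulos, Ozdaglar and Tsitsiklis \cite{DOT} show that designed binary decision rules can learn from bounded signals when agents observe their two immediate predecessors, but not when they observe only the last one. They also show that their forward-looking equilibrium agents fail to learn with any fixed number. I borrow the run test and the three states, and the last step of Proposition 1 adapts the block argument of \cite{DOT}. These constructions assign each agent a known place in a fixed schedule of tests. Here the test must be an equilibrium, and it must work on a random network whose realized links are unknown to later communities.

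Within a period, the model is related to Chwe's \cite{Chwe} study of communication networks that permit coordination. The definition of a viable faction is in the spirit of the evident events of Monderer and Samet \cite{MSamet}. Barber\`a and Jackson \cite{BJ} find non-monotone effects of information on a revolt. Rospuskova, Tamuz and Zhang \cite{RTZ} give separate necessary and sufficient conditions for coordination in a one-shot game with overlapping sets of signals. Intersections of those sets matter in their analysis, as they do in Lemma 1. My question differs in that dissent must become arbitrarily rare without disappearing, and it is this requirement that leads to exact conditions.

\section{Model}

\subsection{Signals and Sharing}

The state $\theta\in\{0,1\}$ has a uniform prior. I write $\PP_\theta$ and $\E_\theta$ for probability and expectation given $\theta$. In each period $t=1,2,\dots$ there is a new community with members $i=1,\dots,Q$, where $Q\geq2$ is fixed.

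Each community has signals $s_j\in(-1,1)$, indexed by a finite nonempty set $J$. Given $\theta$, all signals in all periods are independent with distribution $F_\theta$ and continuous positive density $f_\theta$. The likelihood ratio $L=f_1/f_0$ is strictly increasing. Private beliefs are \emph{unbounded} if the range of $L$ is $(0,\infty)$, and \emph{bounded} if both $L$ and $1/L$ are bounded.

\begin{defn}
A \textbf{sharing structure} consists of disjoint finite sets of types $\Omega_1,\dots,\Omega_Q$, a distribution of type profiles $\omega=(\omega_1,\dots,\omega_Q)$ under which every type has positive probability, and a set $S(\tau)\subset J$ for each type $\tau$. Type $\tau$ \textbf{hears} the signals in $S(\tau)$.
\end{defn}

A type profile is drawn in each period, independently of everything else. Member $i$ learns $\omega_i$ and the values of the signals she hears. Since types may be correlated, a type can also carry information about who else has heard a signal, who knows this, and so on. Sharing is \emph{deterministic} if every member has one type, and \emph{complete} if, in addition, everyone hears everything.

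\subsection{Payoffs and Observation}

Members choose actions in $\{0,1\}$ simultaneously. Suppose that $m$ members, counting $i$, choose the action that $i$ chooses. She receives $R(m)$ if this action equals $\theta$ and $W(m)$ otherwise. Throughout, $R$ and $W$ are strictly increasing, $R>W$, and
\[
W(Q)>R(1).
\]
If $m-1$ of her peers choose $1$, her gain from choosing $1$ instead of $0$ in state $\theta$ is $\Delta_\theta(m)$, where
\[
\Delta_1(m)=R(m)-W(Q+1-m),\qquad \Delta_0(m)=W(m)-R(Q+1-m).
\]
Both functions are strictly increasing, $\Delta_0<\Delta_1$, and $\Delta_1(1)<0<\Delta_0(Q)$.

Before acting, all members of community $t$ see a set $B^t\subset\{1,\dots,t-1\}$ and the action profile $a^r$ of each community $r\in B^t$. The sets $B^t$ have commonly known distributions and are independent of one another and of the state, signals and types. Let $\pi(t)=\max B^t$, with $\max\varnothing=0$. The network has \emph{expanding observations} if $\pi(t)\to\infty$ in probability. The \emph{line} has $B^t=\{t-1\}$ for $t\geq2$, and the \emph{complete network} has $B^t=\{1,\dots,t-1\}$.

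\subsection{Equilibrium and Learning}

The \emph{public belief} $\mu_t$ is the probability of $\theta=1$ given the observation of community $t$. A \emph{stage profile} $x$ gives, for each type $\tau$, the probability $x_\tau$ of choosing $1$ as a measurable function of the signals that $\tau$ hears. It is a \emph{stage equilibrium} at $\mu$ if every type best responds almost surely when the prior is $\mu$. An \emph{equilibrium} prescribes, after each observation, a stage equilibrium at the resulting public belief. It may be mixed, asymmetric and time dependent. Unanimity on either action is a stage equilibrium at every belief, so it can be prescribed after observations of probability zero.

An equilibrium has \emph{asymptotic learning} if $\PP(a_i^t=\theta)\to1$ for every $i$.

\subsection{Factions}

For a set $K$ of types and a type $\tau\in\Omega_i$, let
\[
g_\theta(\tau,K)=\E\big[\Delta_\theta\big(1+\#\{i'\neq i:\omega_{i'}\in K\}\big)\,\big|\,\omega_i=\tau\big].
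\]
This is the gain of $\tau$ from choosing $1$ in state $\theta$ when her peers choose $1$ exactly if their types are in $K$. It is nondecreasing in $K$. Also let
\[
m(K)=\#\{i:\omega_i\in K\},\qquad \Phi(m)=\sum_{l=1}^m\Delta_1(l),\qquad \Phi(0)=0.
\]

\begin{defn}
A \textbf{faction} for signal $j$ is a nonempty set $K$ of types that all hear $j$. It is \textbf{viable} if $g_1(\tau,K)>0$ for all $\tau\in K$, \textbf{stubborn} if $g_0(\tau,K)>0$ for all $\tau\in K$, and \textbf{dominant} if $\E\,\Phi(m(K))>0$.
\end{defn}

These are finitely many linear inequalities in the payoffs, and they do not involve the signal distributions. Every stubborn faction is viable.

I assume throughout that payoffs are \emph{generic}: for nonempty $K$, none of the numbers $g_\theta(\tau,K)$ and $\E\,\Phi(m(K))$ is zero. If a constant is added to $R$, this excludes only finitely many values of the constant. Genericity is used only to prove that learning fails.

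\section{Results for Unbounded Private Beliefs}

\begin{thm}
Assume that private beliefs are unbounded. The following are equivalent.
\begin{enumerate}
\item[(1)] There is a viable faction.
\item[(2)] The line has an equilibrium with asymptotic learning.
\item[(3)] Every network with expanding observations has a pure equilibrium with asymptotic learning.
\end{enumerate}
\end{thm}

A viable faction can leave the consensus whenever its signal is strong enough to outweigh the public belief. Such departures correct more errors than they create, and the corrections accumulate.

For the converse, consider a late community that observes unanimity. If society learns, its members must dissent with a probability that is positive but tends to zero. They could try to coordinate this dissent through complicated combinations of signals, each combination known to a different subgroup. Lemma 1 shows that this does not help. Choose a minimal set of signals whose values can keep the probability of dissent away from zero. A member who misses even one of these signals is unlikely to dissent, whatever their values. The remaining dissenters therefore have a signal in common, and they can count only on each other.

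\section{Results for Bounded Private Beliefs}

\subsection{Communities in Which Everyone May Hear Everything}

I begin with a benchmark. It covers complete sharing, and also sharing over links that fail independently.

\begin{prop}
Assume that private beliefs are bounded, that types are independent across members, and that each member has a type that hears all signals. Then no equilibrium on the line has asymptotic learning.
\end{prop}

In such a community, at least a fixed fraction of all departures from one consensus go directly to the opposite consensus. The information in the old consensus is then discarded on the strength of one period's signals.

\subsection{Main Result}

\begin{thm}
Assume that private beliefs are bounded and that, with probability one, no signal is heard by all $Q$ members. The following are equivalent.
\begin{enumerate}
\item[(1)] There is a stubborn faction.
\item[(2)] The line has an equilibrium with asymptotic learning.
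\item[(3)] Every network with expanding observations has a pure equilibrium with asymptotic learning.
\end{enumerate}
\end{thm}

With bounded beliefs, the first people to dissent from a late consensus are almost sure that they are wrong. This is why the faction must be stubborn.

To see why stubbornness suffices, call an action profile \emph{split} if it is not unanimous. A stubborn faction can occasionally split its community, and can do so more often when the consensus is wrong. A community that observes the split repeats it with small probability if its own signal supports the challenge, and otherwise restores the consensus. Each repetition multiplies the odds in favor of the challenge. After enough repetitions, a community adopts the new action unanimously. Since the faction never comprises the whole community, the consensus cannot be overturned prematurely.

On a random network, a community cannot count on observing a predecessor at a particular stage of the test. The proof assigns each period, before play, a count of the repetitions still required. A community works on the most advanced test that it has a sufficient chance of observing, and opens a new test if that is quicker.

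\begin{cor}
Assume that private beliefs are bounded and $W(Q-1)>R(2)$. Under complete sharing, no equilibrium on the line has asymptotic learning. If one member of each community hears nothing and the others hear everything, some pure equilibrium on the line has asymptotic learning.
\end{cor}

The excluded member learns as well, although she never sees a signal.

\section{Discussion}

\subsection{Equilibrium Selection}

Song \cite{Song} selects equilibria by risk dominance when all members have the same information. To extend this selection, note that $\Phi$, evaluated at the number of correct members, is an exact potential for the community's game in the sense of Monderer and Shapley \cite{MShapley}. Let
\[
\Psi_\mu(x)=\E\,\Phi\big(\#\{i:a_i=\theta\}\big)
\]
under prior $\mu$ and stage profile $x$. Call an equilibrium \emph{potential maximizing} if every community plays a pure profile that maximizes $\Psi_{\mu_t}$ among pure profiles. Under complete sharing, this means that everyone chooses the more likely state, which is Song's risk-dominant profile. Ui \cite{Ui} gives a robustness rationale for maximizing a potential.

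\begin{thm}
A potential-maximizing equilibrium exists on every network.
\begin{enumerate}
\item[(1)] If private beliefs are unbounded and there is a dominant faction, every such equilibrium has asymptotic learning on every network with expanding observations.
\item[(2)] If private beliefs are bounded or there is no dominant faction, no such equilibrium has asymptotic learning on the line or on the complete network.
\end{enumerate}
\end{thm}

In particular, the equilibria of Theorem 2 on the line do not survive this selection.

\subsection{Deterministic Sharing}

\begin{cor}
Let sharing be deterministic, and let $d\geq1$ be the largest number of members who hear the same signal. A viable faction exists if and only if $\Delta_1(d)>0$, a stubborn faction if and only if $\Delta_0(d)>0$, and a dominant faction if and only if $\Phi(d)>0$.
\end{cor}

If each member has one signal and shows it to her neighbors in a graph, then $d$ is one plus the maximum degree. No other feature of the graph affects the three conditions.

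For example, let $Q=10$, $W(m)=m$ and $R(m)=m+\frac52$. The table shows whether the line learns.

\begin{center}
\begin{tabular}{l|ccc}
 & Unbounded beliefs, & Bounded beliefs, & Unbounded beliefs,\\
 & some equilibrium & some equilibrium & potential maximizing\\ \hline
$d\leq4$ & no & no & no\\
$d=5,6$ & yes & no & no\\
$d=7$ & yes & yes & no\\
$d=8,9$ & yes & yes & yes\\
complete sharing & yes & no & yes
\end{tabular}
\end{center}

\subsection{Unreliable Sharing}

Suppose that there is one signal, and that each member hears it independently with probability $q\in(0,1)$ without learning who else did. Let $W(m)=m$ and $R(m)=m+\beta$, with $0<\beta<Q-1$. For the faction made up of the informed types of $l$ members,
\[
g_1=2(l-1)q-(Q-1-\beta),\qquad \E\,\Phi(m(K))=lq\big[(l-1)q-(Q-1-\beta)\big].
\]
Put $q^*=1-\beta/(Q-1)$. With unbounded beliefs and generic parameters, some equilibrium on the line learns exactly when $q>q^*/2$, and the potential-maximizing equilibria learn exactly when $q>q^*$. With bounded beliefs, Proposition 1 rules out learning on the line for every $q$, although a stubborn faction exists when $q$ is near one. The assumption on sharing in Theorem 2 therefore cannot simply be dropped.

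\section{Conclusion}

When conformity is strong, learning along a line of communities depends on the audience of a single signal. An audience that can afford to dissent when it is right makes unbounded signals effective. An audience that can afford to dissent when it is wrong makes bounded signals effective as well, provided that it leaves someone out.

Three questions remain open. First, with bounded beliefs, I have not classified every structure in which a signal sometimes reaches everyone. For those structures the proofs show that a stubborn faction is necessary on the line, and that a stubborn faction whose own signal never reaches everyone is sufficient. Second, Theorems 1 and 2 do not say which particular networks richer than the line can learn without the relevant faction. Third, I have held community size fixed. A publicly known history of random sizes, as in \cite{Song}, would provide a coordination device that is absent here.

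\appendix
\section*{APPENDIX}

For $T\subset J$, let $s_T=(s_j)_{j\in T}$. Conditioning on $\theta$ and $s_T$ means integrating out the other signals. The letter $C$ denotes constants that do not depend on the period, the public belief or the strategies. I use three elementary facts.

First, $F_1\leq F_0$, because $L$ is increasing. Second, the laws of finitely many signals in the two states are mutually absolutely continuous. Hence a finite history has positive probability in one state exactly when it does in the other. Moreover, for $[0,1]$-valued functions $h_n$ of one period's signals,
\begin{equation}\label{ac}
\E_0h_n\to0\quad\Longleftrightarrow\quad\E_1h_n\to0.
\end{equation}
Third, exchanging the names of the states and of the actions, and replacing each signal by its negative, preserves the assumptions and the factions. Each statement about dissent from $0$ thus has a \emph{mirror image} about dissent from $1$.

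Given a stage profile $x$, let $D$ be the event that some member chooses $1$. Let $X(s)$ be a random set that contains each type $\tau$ independently with probability $x_\tau(s)$, and put $G_\theta(\tau,s)=\E\,g_\theta(\tau,X(s))$. The gain of $\tau$ from choosing $1$ is
\begin{equation}\label{gain}
\nu A_1+(1-\nu)A_0,\qquad A_\theta=\E_\theta[G_\theta(\tau,s)\mid s_{S(\tau)}],
\end{equation}
where $\nu$ is her posterior probability of state $1$.

\subsection*{Necessity in Theorems 1 and 2}

In both theorems, (3) clearly implies (2). I show that (2) implies (1).

\begin{lem}
Let $x^n$ be stage profiles such that $\max_\tau\E_0x^n_\tau\to0$ while $\max_\tau\esssup x^n_\tau$ is bounded away from zero. Along a subsequence, there are a nonempty $T\subset J$, a constant $c>0$, and sets $H_n$ of values of $s_T$, each of positive measure, such that for both $\theta$:
\begin{enumerate}
\item[(a)] $\max_\tau\E_\theta[x^n_\tau\mid s_T]\geq c$ on $H_n$;
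\item[(b)] if $T\not\subset S(\tau)$, then $\E_\theta[x^n_\tau\mid s_T]\to0$ uniformly on $H_n$.
\end{enumerate}
\end{lem}

\begin{proof}
For each $T\subset J$, let
\[
h_n(T)=\max_\tau\,\esssup\,\E_0[x^n_\tau\mid s_T].
\]
Pass to a subsequence along which each $h_n(T)$ has a limit $h(T)$. By hypothesis, $h(\varnothing)=0<h(J)$. Choose $T$ minimal under inclusion with $h(T)>0$. For large $n$, the set
\[
H_n=\{s_T:\max_\tau\E_0[x^n_\tau\mid s_T]>h(T)/2\}
\]
has positive measure. If $T\not\subset S(\tau)$, independence of the signals and minimality of $T$ give, almost everywhere,
\[
\E_0[x^n_\tau\mid s_T]=\E_0[x^n_\tau\mid s_{T\cap S(\tau)}]\leq h_n(T\cap S(\tau))\to0.
\]
After removing a null set from each $H_n$, we have (a) and (b) for $\theta=0$. Applying \eqref{ac} to the signals outside $T$ gives them for $\theta=1$, with a possibly smaller $c$.
\end{proof}

\begin{lem}
Suppose that there is no viable faction, or that beliefs are bounded and there is no stubborn faction. Then there is $\delta>0$ such that no stage equilibrium at a belief $\mu\in(0,\delta)$ has $0<\PP_0(D)<\delta$.
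\end{lem}

\begin{proof}
Otherwise there are stage equilibria $x^n$ at beliefs $\mu_n\to0$ with $0<\PP_0(D)\to0$. Every type has positive probability, so $\E_0x^n_\tau\to0$ for all $\tau$. For any set $K$ of types, monotonicity of $g_\theta$ and a union bound give
\begin{equation}\label{union}
G_\theta(\tau,s)\leq g_\theta(\tau,K)+C\sum_{\tau'\notin K}x^n_{\tau'}(s).
\end{equation}
Take $K=\varnothing$ and recall that $\Delta_\theta(1)<0$. If $\max_\tau\esssup x^n_\tau$ were small enough, every type would strictly prefer $0$, contrary to $\PP_0(D)>0$. Thus Lemma 1 applies.

By Fubini's theorem, we can choose $\sigma_n\in H_n$ such that, at $s_T=\sigma_n$, all types best respond for almost all values of the other signals. Pass to a subsequence along which $\E_0[x^n_\tau\mid\sigma_n]$ converges for every $\tau$. Let $K$ be the set of types with a positive limit. By Lemma 1, $K$ is nonempty and its types hear all of $T$, so it is a faction. By \eqref{ac}, in both states $\E_\theta[x^n_\tau\mid\sigma_n]$ is eventually bounded away from zero for $\tau\in K$ and tends to zero for $\tau\notin K$.

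Fix $\tau\in K$. The product of $x^n_\tau$ and her gain \eqref{gain} is nonnegative. Since she hears $T$, we may average this product conditional on $s_T=\sigma_n$. Writing $\nu_n(\theta)$ for the posterior given $\mu_n$ and $\sigma_n$, and using \eqref{union}, we obtain
\[
0\leq\sum_\theta\nu_n(\theta)\,\E_\theta[x^n_\tau G_\theta(\tau,s)\mid\sigma_n]
\leq\sum_\theta\nu_n(\theta)\,\E_\theta[x^n_\tau\mid\sigma_n]\,g_\theta(\tau,K)+o(1).
\]
As $g_0<g_1$, this forces $g_1(\tau,K)\geq0$. If beliefs are bounded, then $\nu_n(1)\to0$, and it forces $g_0(\tau,K)\geq0$. By genericity, $K$ is viable, and it is stubborn if beliefs are bounded. This is a contradiction.
\end{proof}

Now suppose that an equilibrium on the line has asymptotic learning, and let $\mathbf 0$ denote unanimity on $0$. Then $\PP_0(a^t=\mathbf0)\to1$ and $\PP_1(a^t=\mathbf0)\to0$. After the observation $\mathbf0$, therefore, both the public belief and $\PP_0(D)$ tend to zero. If (1) fails, Lemma 2 gives a date $t_0$ from which $\mathbf0$ is followed by $\mathbf0$ almost surely in state $0$, and hence also in state $1$. For large $t_0$ we have $\PP_0(a^{t_0}=\mathbf0)>0$, so $\PP_1(a^{t_0}=\mathbf0)>0$. A wrong consensus then lasts forever with positive probability, a contradiction.\qed

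\subsection*{Sufficiency in Theorem 1}

The next lemma uses the monotone best-reply iteration familiar from Van Zandt and Vives \cite{VZV}.

\begin{lem}
Let $K$ be a viable faction for signal $j$. There are $\kappa,M>0$ and $z_0<1$ with $L(z_0)>1$ that have the following property. Let $\mu\in(0,1)$ and $z\in[z_0,1)$, and suppose that $K$ is stubborn or $\mu L(z)\geq M$. Then some pure stage equilibrium at $\mu$ satisfies:
\begin{enumerate}
\item[(a)] a type chooses $1$ only if she hears $j$ and $s_j>z$;
\item[(b)] $\PP_1(D)\geq\kappa(1-F_1(z))$;
\item[(c)] $\PP_1(D,\,s_j>z')\geq L(z)\,\PP_0(D,\,s_j>z')$ for all $z'\geq z$.
\end{enumerate}
\end{lem}

\begin{proof}
For a pure profile $x$, let $\BR(x)$ choose $1$ exactly where the gain \eqref{gain} is strictly positive. The map $\BR$ preserves the pointwise order. If $x$ is nondecreasing in the signals, then so are $A_0$, $A_1$ and $\nu$. Also $A_1\geq A_0$, because $G_1\geq G_0$ and $F_1\leq F_0$. Hence $\BR(x)$ is nondecreasing in the signals as well.

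Let $\overline x_\tau=1$ exactly when $\tau$ hears $j$ and $s_j>z$. Against $\overline x$, a type who hears $s_j\leq z$ expects all peers to choose $0$. A type who does not hear $j$ expects this with probability at least $F_1(z_0)$ in either state. Since $\Delta_\theta(1)<0$, taking $z_0$ near $1$ ensures that $\BR(\overline x)\leq\overline x$ and $L(z_0)>1$.

Fix a cutoff $\underline s>-1$. Let $\underline x_\tau=1$ exactly when $\tau\in K$, $s_j>z$, and all other signals heard by $\tau$ exceed $\underline s$. Consider a type with $\underline x_\tau=1$. In either state, with probability at least $1-|J|F_0(\underline s)$, all signals that she does not hear also exceed $\underline s$, in which case $X(s)=K$. Therefore
\[
A_\theta\geq g_\theta(\tau,K)-CF_0(\underline s).
\]
Choose $\underline s$ so near $-1$ that this bound is positive for $\theta=1$ and all $\tau\in K$, and also for $\theta=0$ if $K$ is stubborn. In the stubborn case her gain is then positive. In the other case her posterior odds on state $1$ are at least $M\min\{1,L(\underline s)\}^{|J|}$, so her gain is positive once $M$ is large. Thus $\underline x\leq\BR(\underline x)$.

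The iterates of $\BR$ from $\underline x$ increase to a profile $x\leq\overline x$ that is nondecreasing in the signals. The corresponding gains increase to the gain against $x$. The limit gain is positive exactly when some iterate's gain is, so $x=\BR(x)$. This gives an equilibrium satisfying (a). Since $x\geq\underline x$, part (b) holds with $\kappa$ equal to $(1-F_1(\underline s))^{|J|-1}$ times the probability of any one type in $K$.

For each $\omega$, the event $D\cap\{s_j>z'\}$ is increasing in the signals. Changing the law of the signals other than $j$ from $F_0$ to $F_1$ cannot lower its probability. Changing the law of $s_j$ then multiplies the probability by at least $L(z)$. This proves (c).
\end{proof}

Let $\rho_t=\min\{\mu_t,1-\mu_t\}$. Let $e_t$ be the smallest error probability of a guess of $\theta$ based on $a^t$ alone, with $e_0=\frac12$.

\begin{lem}
Suppose that observations are expanding and $e_t\leq\E[\rho_t-\iota(\mu_t)]$ for all $t\geq1$, where $\iota\geq0$ is bounded away from zero on compact subsets of $(0,1)$. Then $\E\rho_t\to0$.
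\end{lem}

\begin{proof}
Community $t$ sees $a^{\pi(t)}$, and $\pi(t)$ is independent of the state and of earlier play. Hence $\E\rho_t\leq\E e_{\pi(t)}$, and so $\limsup\E\rho_t\leq e^*:=\limsup e_t$. Along a subsequence with $e_t\to e^*$, the hypothesis gives $\E\rho_t\to e^*$ and $\E\iota(\mu_t)\to0$. The second limit implies that $\rho_t\to0$ in probability along this subsequence. Thus $e^*=0$.
\end{proof}

Assume that beliefs are unbounded and that a viable faction exists. Enlarge $M$ so that $M\geq\max\{2,L(z_0)\}$. For $\mu\leq\frac12$, define $z(\mu)$ by $\mu L(z(\mu))=M$ and take the equilibrium of Lemma 3 with $z=z(\mu)$. Guessing $1$ exactly on $D$ has an error probability below $\mu$ by
\[
\mu\PP_1(D)-(1-\mu)\PP_0(D)\geq\mu\Big(1-\frac1M\Big)\PP_1(D)\geq\frac{\kappa\mu}{2}\big(1-F_1(z(\mu))\big)=:2\iota(\mu).
\]
For $\mu>\frac12$, define the equilibrium and $\iota(\mu)$ by the mirror image.

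A later observer may be unable to tell dissent from $0$ apart from dissent from $1$, so each period allows only one of them. Under \emph{plan 0}, the community plays the above equilibrium if $\mu_t\leq\frac12$ and is unanimous on $1$ otherwise. Guessing $0$ exactly when $a^t=\mathbf0$ shows that
\[
e_t\leq\E\rho_t-2\E[\iota(\mu_t);\,\mu_t\leq\tfrac12].
\]
Under \emph{plan 1}, it plays the mirror equilibrium if $\mu_t>\frac12$ and is unanimous on $0$ otherwise. The same bound then holds with the event $\mu_t>\frac12$. Recursively assign to each period the plan with the smaller bound. This is a pure equilibrium with $e_t\leq\E[\rho_t-\iota(\mu_t)]$, so $\E\rho_t\to0$ by Lemma 4.

Finally, $z(\mu)\to1$ as $\mu\to0$. By Lemma 3(a) and its mirror image, the probability that any member departs from the action favored by $\mu_t$ tends to zero. That action is wrong with probability $\E\rho_t$, so asymptotic learning holds.\qed

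\subsection*{Sufficiency in Theorem 2}

\begin{lem}
Suppose that there is a stubborn faction for a signal $j$ that is never heard by all members. There are $\bar p,\lambda\in(0,1)$ such that, for every $\mu\in(0,1)$, action $k$ and $p\in(0,\bar p]$, some pure stage equilibrium at $\mu$ has the following properties. Its outcome is either unanimous on $k$ or split. A split has probability exactly $p$ in state $1-k$, and at most $\lambda p$ in state $k$.
\end{lem}

\begin{proof}
Let $k=0$. Take the equilibrium of Lemma 3 with $z=z_0$, and change every action to $0$ when $s_j\leq z'$, where $z'\geq z_0$. By (a), this affects only types who hear $j$. The result is an equilibrium: a type who hears $s_j>z'$ faces the same play as before, a type who hears $s_j\leq z'$ faces unanimity on $0$, and any other type gains weakly less from $1$ than before. Some member does not hear $j$ and chooses $0$, so the outcome is split exactly on $D$.

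As $z'$ runs from $z_0$ to $1$, the probability $\PP_1(D)$ falls continuously from at least $\kappa(1-F_1(z_0))$ to zero. By (c), $\PP_0(D)\leq\PP_1(D)/L(z_0)$ throughout. The case $k=1$ is the mirror image. Take the smaller of the two values of $\bar p$ and the larger of the two values of $\lambda$.
\end{proof}

Call this equilibrium a \emph{$p$-challenge to $k$}.

\medskip\noindent\textbf{Step 1: the strategies.}
Each period $t$ is recursively assigned a deterministic \emph{label} $(k(t),n(t))$, consisting of an action and an integer \emph{count} $n(t)\geq-1$. Its \emph{standing action} $y_t$ is the common action if $a^t$ is unanimous, and $k(t)$ if $a^t$ is split. Any observer of $a^t$ knows $y_t$. Set $y_0=k(0)=0$ and $n(0)=-1$, and define
\[
\varepsilon_t=\PP(y_t\neq\theta),\qquad b_t=\PP(y_{\pi(t)}\neq\theta)=\E\,\varepsilon_{\pi(t)},\qquad p_t=\bar p\,b_t.
\]
By absolute continuity, $b_t>0$. Let $\bar n(b)$ be the least $n\geq0$ with $2\lambda^n\leq b$, and let $w_n=2^{-n-3}$. A label $(k,n)$ with $n\geq0$ is \emph{available} at $t$ if $\pi(t)$ has this label with probability at least $w_n$.

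If no available label has count at most $\bar n(b_t)$, period $t$ \emph{opens} a test. It receives the count $n(t)=\bar n(b_t)$ and an action $k(t)$ with $\PP(y_{\pi(t)}=k(t)\neq\theta)\geq b_t/2$. Otherwise, choose an available label $(k,n)$ with the least count and give $t$ the label $(k,n-1)$. Period $t$ then \emph{continues} a test if $n\geq1$ and \emph{closes} it if $n=0$. In these two cases, let $I_t$ be the set of earlier periods labeled $(k,n)$.

In all cases, no label with count at most $n(t)$ is available at $t$. Since $2\sum_nw_n=\frac12$,
\begin{equation}\label{count}
n(t)\leq\bar n(b_t),\qquad \PP\big(0\leq n(\pi(t))\leq n(t)\big)\leq\tfrac12.
\end{equation}
Play is as follows.
\begin{itemize}
\item An opening community plays a $p_t$-challenge to $k(t)$ if $y_{\pi(t)}=k(t)$.
\item A continuing community plays a $p_t$-challenge to $k(t)$ if $\pi(t)\in I_t$ and $a^{\pi(t)}$ is split.
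\item A closing community is unanimous on $1-k(t)$ if $\pi(t)\in I_t$ and $a^{\pi(t)}$ is split.
\item In every other case the community is unanimous on $y_{\pi(t)}$.
\end{itemize}
Each challenge is taken at the public belief given the community's entire observation. These strategies therefore form a pure equilibrium.

\medskip\noindent\textbf{Step 2: closing a test reduces the error.}
Let
\[
U_t=\PP(a^t\text{ split},\ \theta\neq k(t)),\qquad V_t=\PP(a^t\text{ split},\ \theta=k(t)).
\]
If $t$ does not open, let $\bar U_t=\E[U_{\pi(t)};\,\pi(t)\in I_t]$, and define $\bar V_t$ likewise. Lemma 5 and the independence of $\pi(t)$ give
\begin{equation}\label{mass}
\begin{aligned}
&U_t\geq p_tb_t/2, &&V_t\leq p_t/2 &&\text{if $t$ opens},\\
&U_t=p_t\bar U_t, &&V_t\leq\lambda p_t\bar V_t &&\text{if $t$ continues}.
\end{aligned}
\end{equation}
By induction on $t$, $U_t\geq2\lambda^{n(t)}V_t$ whenever $n(t)\geq0$. Unless $t$ closes, $y_t=y_{\pi(t)}$, so $\varepsilon_t=b_t$. If $t$ closes, every period in $I_t$ has count zero, and
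\begin{equation}\label{close}
\varepsilon_t=b_t-\bar U_t+\bar V_t\leq b_t-\bar U_t/2.
\end{equation}

\medskip\noindent\textbf{Step 3: critical sets.}
Suppose that $\varepsilon^*=\limsup\varepsilon_t>0$. Call an infinite set of periods \emph{critical} if $\varepsilon_t\to\varepsilon^*$ along it. Expanding observations give $\E(\varepsilon_{\pi(t)}-\varepsilon^*)^+\to0$, and Step 2 gives $\varepsilon_t\leq b_t=\E\varepsilon_{\pi(t)}$. Along a critical set, it follows that $b_t\to\varepsilon^*$ and that $\varepsilon_{\pi(t)}\to\varepsilon^*$ in probability. This has two consequences.
\begin{enumerate}
\item[(i)] By \eqref{count}, all but finitely many periods of a critical set have count at most $n^*=\bar n(\varepsilon^*/2)$. In particular, every critical set has a critical subset of constant count.
\item[(ii)] If $Z_t$ are sets of periods and $\PP(\pi(t)\in Z_t)$ is bounded away from zero along a critical set, we can choose $r_t\in Z_t$ along that set with $r_t\to\infty$ and $\varepsilon_{r_t}\to\varepsilon^*$. The periods $r_t$ form a critical set.
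\end{enumerate}

\medskip\noindent\textbf{Step 4: no critical set consists of closing periods.}
For $n\geq0$, let $\mathcal S_n$ be the statement that $\liminf U_t>0$ along every critical set of constant count $n$. By (i), it holds vacuously for $n>n^*$.

Let $n\geq-1$ and assume $\mathcal S_{n+1}$. I claim that $\liminf\bar U_t>0$ along every critical set of non-opening periods of count $n$. If not, pass to a subset along which $\bar U_t\to0$. Availability and Markov's inequality show that
\[
Z_t=\{r\in I_t:U_r\leq2\bar U_t/w_{n+1}\}
\]
contains $\pi(t)$ with probability at least $w_{n+1}/2$. Then (ii) produces a critical set of count $n+1$ along which $U_r\to0$, contrary to $\mathcal S_{n+1}$. This proves the claim.

For $n\geq0$, the claim, \eqref{mass} and $b_t\to\varepsilon^*$ imply $\mathcal S_n$. By downward induction, $\mathcal S_0$ holds, so the claim holds for $n=-1$. Along a critical set of closing periods, \eqref{close} would then give $\liminf(b_t-\varepsilon_t)>0$. This is impossible, since both terms tend to $\varepsilon^*$.

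\medskip\noindent\textbf{Step 5: conclusion.}
By (i), there is a largest $n$ that is the constant count of some critical set. By Step 4, $n\geq0$. Along that set, \eqref{count} shows that with probability at least $\frac12$ the count of $\pi(t)$ is $-1$ or exceeds $n$. By (ii) and (i), some critical set has a constant count that is $-1$ or exceeds $n$. Both possibilities have been excluded.

Hence $\varepsilon_t\to0$, and so $b_t\to0$. A split has probability at most $p_t\to0$, and in the absence of a split every member chooses $y_t$. Asymptotic learning follows.\qed

\subsection*{Remaining Proofs}

\begin{proof}[Proof of Proposition 1]
I first show that there is $c>0$ such that every stage equilibrium, at every public belief, satisfies
\begin{equation}\label{leak}
\PP_0(\text{all choose }1)\geq c\,\PP_0(D).
\end{equation}
Given the full signal vector $s$, members act independently. Let $\xi_i(s)$ be the probability that $i$ chooses $1$, and let $\gamma_i(s)$ be her expected gain from $1$ given $s$ and the public belief. Since types are independent, the gain of any type of $i$ is the conditional expectation of $\gamma_i$ given the signals she hears. Hence $\E[\xi_i\gamma_i]\geq0$. Let $q_0>0$ be the smallest probability of a type. Because $i$ has a fully informed type, $\gamma_i>0$ implies $\xi_i\geq q_0$ almost surely.

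Let $c_1>0$ be the smallest increment of $\Delta_0$ or $\Delta_1$. Conditioning on the state and on the actions of the other $Q-2$ members gives
\[
\gamma_{i'}\leq\gamma_i-c_1(\xi_{i'}-\xi_i)\quad\text{whenever }\xi_{i'}\geq\xi_i.
\]
Since $\Delta_\theta(1)<0$, there are also $\bar\xi,c_2>0$ such that all gains are at most $-c_2$ when $\max_i\xi_i\leq\bar\xi$. Put $\eta=\min\{q_0,\bar\xi/2\}$ and $Z=\{s:\min_i\xi_i\geq\eta\}$.

Outside $Z$, the member with the smallest $\xi_i$ has $\gamma_i\leq0$, so all gains are nonpositive. The member with the largest $\xi_i$ has gain at most $-c_3$, where $c_3=\min\{c_2,c_1\bar\xi/2\}$. Therefore
\[
0\leq\E\sum_i\xi_i\gamma_i\leq C\,\PP(Z)-c_3\,\E[\max_i\xi_i;\,Z^c].
\]
It follows that $\PP(D)\leq Q\,\E\max_i\xi_i\leq Q(1+C/c_3)\PP(Z)$, whereas $\PP(\text{all choose }1)\geq\eta^Q\PP(Z)$. With bounded beliefs, there is $\Lambda\geq1$ such that the probabilities of a stage event under $\PP_0$, $\PP_1$ and their mixtures differ by a factor of at most $\Lambda$. This proves \eqref{leak}. Reducing $c$ if necessary, its mirror image holds too.

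Suppose that the line learns. For large $t$, let $\ell^k_t$ be the probability in state $k$ that community $t$ is not unanimous on $k$, given that community $t-1$ is. Then $\ell^k_t\to0$. If $\sum_t(\ell^0_t+\ell^1_t)$ were finite, a late wrong consensus would persist forever with positive probability. So there are arbitrarily late intervals of periods on which this sum lies in $[1/(4\Lambda),1/(2\Lambda)]$.

On such an interval, $\sum_t\ell_t^k\geq1/(8\Lambda)$ for some $k$. Condition on state $k$ and on unanimity on $k$ just before the interval. Consider the event that the action profile changes exactly once in the interval, directly to unanimity on $1-k$. By \eqref{leak} or its mirror image, its probability is at least
\[
\sum_tc\,\ell^k_t\Big(1-\Lambda\sum_r(\ell^0_r+\ell^1_r)\Big)\geq\frac{c}{16\Lambda},
\]
where both sums run over the interval. This contradicts asymptotic learning.
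\end{proof}

\begin{proof}[Proof of Theorem 3]
The function $\Phi$ is strictly convex, with $\Phi(0)=0$ and $\Phi(Q)=\sum_m(R(m)-W(m))>0$. Hence
\begin{equation}\label{convex}
\Phi(m)\leq\frac mQ\,\Phi(Q).
\end{equation}

\emph{Existence.} Let $\Psi^*(\mu)$ be the supremum of $\Psi_\mu$ over pure profiles. In each state, the potential is a convex function of the number of members choosing $1$. Thus
\[
\Psi_\mu(x\vee x')+\Psi_\mu(x\wedge x')\geq\Psi_\mu(x)+\Psi_\mu(x').
\]
The shortfall of $x\vee x'$ from $\Psi^*(\mu)$ is therefore at most the sum of the shortfalls of $x$ and $x'$. Choose $x^n$ with shortfall at most $2^{-n}$. By dominated convergence, $\sup_{r\geq n}x^r$ has shortfall at most $2^{1-n}$, and $\limsup_nx^n$ is a maximizer. A unilateral change of action alters the potential and the member's payoff by the same amount, so a maximizer is a stage equilibrium. Choosing one after each observation gives the required equilibrium.

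\emph{Part (1).} Let $\iota(\mu)=\Psi^*(\mu)/\Phi(Q)-\max\{\mu,1-\mu\}$. As a supremum of affine functions, $\Psi^*$ is convex, so $\iota$ is continuous on $(0,1)$. Let $K$ be a dominant faction for $j$, and let $\mu\leq\frac12$. Unanimity on $0$ has potential $(1-\mu)\Phi(Q)$. Letting the types in $K$ choose $1$ when $s_j>z$ changes it by at least
\[
\mu(1-F_1(z))\,\E\Phi(m(K))-C(1-F_0(z)).
\]
This is positive for $z$ near $1$, because $1-F_1(z)\geq L(z)(1-F_0(z))$. Together with the mirror image, this shows that $\iota>0$ on $(0,1)$.

Let $\bar e_t$ be the expected fraction of community $t$ that is wrong. One can guess $\theta$ by copying a random member, so \eqref{convex} gives
\[
e_t\leq\bar e_t\leq1-\E\Psi^*(\mu_t)/\Phi(Q)=\E[\rho_t-\iota(\mu_t)].
\]
By Lemma 4, $\E\rho_t\to0$, and hence $\bar e_t\to0$.

\emph{Part (2).} I claim that, for some $\delta>0$, every maximizer at $\mu\in(0,\delta)$ is almost surely unanimous on $0$. Otherwise take maximizers $x^n$ at $\mu_n\to0$ with $\PP_0(D)>0$. Their potential is at least $(1-\mu_n)\Phi(Q)$, so \eqref{convex} implies that $\PP_0(D)\to0$. They are pure, so Lemma 1 provides $T$, $c$ and $H_n$. Modify $x^n$ by letting every type who hears all of $T$ choose $0$ when $s_T\in H_n$.

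Condition on either state and on any $s_T\in H_n$. With probability $1-o(1)$, uniformly, the original set $X(s)$ contains only types who hear all of $T$. In that case the modification produces unanimity on $0$, and $X(s)$ is either empty or a faction. It is a faction of this kind with probability at least $c-o(1)$. When it equals such a faction $K$, the change in potential, averaged over $\omega$, is
\[
\Phi(Q)-\E\Phi(Q-m(K))\ \text{ in state }0,\qquad -\E\Phi(m(K))\ \text{ in state }1.
\]
The first quantity is positive by \eqref{convex}. If there is no dominant faction, the second is positive by genericity. There are finitely many factions, so these positive quantities are bounded away from zero. If instead beliefs are bounded, the probability of state $1$ given $s_T$ tends to zero uniformly. In either case the modification strictly raises the potential for large $n$. This proves the claim.

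Suppose that asymptotic learning holds. On the line, the public belief after $\mathbf0$ is eventually below $\delta$, so a late consensus on $0$ is permanent. On the complete network, some history of positive probability has public belief below $\delta$. After that history everyone chooses $0$ and the belief never changes. In both cases a permanent consensus on $0$ has positive probability in state $1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollaries 1 and 2]
Under deterministic sharing, the factions have sizes $m=1,\dots,d$. A faction $K$ of size $m$ has $g_\theta(\tau,K)=\Delta_\theta(m)$ for $\tau\in K$, and $\E\Phi(m(K))=\Phi(m)$. Both $\Delta_\theta(m)$ and $\Phi(m)/m$ increase in $m$, which gives Corollary 2. In Corollary 1, the first statement follows from Proposition 1. The second follows from Theorem 2, because $\Delta_0(Q-1)=W(Q-1)-R(2)>0$.
\end{proof}

\begin{thebibliography}{99}
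\bibitem{ADLO} Acemoglu, D., Dahleh, M. A., Lobel, I., and Ozdaglar, A. Bayesian learning in social networks. \emph{Review of Economic Studies} 78 (2011).
\bibitem{Banerjee} Banerjee, A. V. A simple model of herd behavior. \emph{Quarterly Journal of Economics} 107 (1992).
\bibitem{BJ} Barber\`a, S., and Jackson, M. O. A model of protests, revolution, and information. \emph{Quarterly Journal of Political Science} 15 (2020).
\bibitem{BHW} Bikhchandani, S., Hirshleifer, D., and Welch, I. A theory of fads, fashion, custom, and cultural change as informational cascades. \emph{Journal of Political Economy} 100 (1992).
\bibitem{Chwe} Chwe, M. S.-Y. Communication and coordination in social networks. \emph{Review of Economic Studies} 67 (2000).
\bibitem{Cover} Cover, T. M. Hypothesis testing with finite statistics. \emph{Annals of Mathematical Statistics} 40 (1969).
\bibitem{DOT} Drakopoulos, K., Ozdaglar, A., and Tsitsiklis, J. N. On learning with finite memory. \emph{IEEE Transactions on Information Theory} 59 (2013).
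\bibitem{Koplowitz} Koplowitz, J. Necessary and sufficient memory size for $m$-hypothesis testing. \emph{IEEE Transactions on Information Theory} 21 (1975).
\bibitem{MSamet} Monderer, D., and Samet, D. Approximating common knowledge with common beliefs. \emph{Games and Economic Behavior} 1 (1989).
\bibitem{MShapley} Monderer, D., and Shapley, L. S. Potential games. \emph{Games and Economic Behavior} 14 (1996).
\bibitem{RTZ} Rospuskova, O., Tamuz, O., and Zhang, J. Local global games and network common learning. arXiv:2607.28821 (2026).
\bibitem{SS} Smith, L., and S{\o}rensen, P. Pathological outcomes of observational learning. \emph{Econometrica} 68 (2000).
\bibitem{Song} Song, Y. Social learning with coordination motives. arXiv:1509.02981 (2015).
\bibitem{Sugano} Sugano, T. Social learning on deterministic networks. arXiv:2612.21919 (2026).
\bibitem{Ui} Ui, T. Robust equilibria of potential games. \emph{Econometrica} 69 (2001).
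\bibitem{VZV} Van Zandt, T., and Vives, X. Monotone equilibria in Bayesian games of strategic complementarities. \emph{Journal of Economic Theory} 134 (2007).
\end{thebibliography}

\end{document}
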